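# Optimal extrapolation orders of the lower order penalty approach for second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The approximate lower order penalty equations, with penalty parameter $\alpha$, power $\sigma\in(0,1]$ and a sufficiently small smoothing parameter, are known to solve a positive definite second-order cone linear complementarity problem with error $O(\alpha^{-1/\sigma})$. We determine the best order obtainable from $m$ solutions of these equations with penalty parameters at most $\alpha$. Two settings are treated: no smoothing, and $p$-power smoothing with a parameter proportional to $\alpha^{-1/\sigma}$. The optimal error is $O(\alpha^{-\gamma_m/\sigma})$, where $1=\gamma_1<\gamma_2<\cdots$ is an explicit sequence depending only on $\kappa=1/\sigma$ in the first setting and on $\kappa=1/(p\sigma)$ in the second. A fixed linear combination attains this order for every $C^\infty$ mapping with the uniform Cartesian $P$-property, without strict complementarity. No Borel rule that sees only the $m$ solutions does better on all positive definite linear problems. The orders are unbounded in $m$ if and only if $\kappa$ is rational and $\kappa\ge1$. In particular, $\gamma_m=m$ for integer $\kappa$, whereas $\gamma_m\uparrow\kappa+2$ for irrational $\kappa>1$.

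**Keywords** Second-order cone · Complementarity problem · Lower order penalty approach · Extrapolation · Optimal convergence rate

**Mathematics Subject Classification** 90C33 · 90C31 · 65B05

## 1 Introduction

We consider the second-order cone complementarity problem (SOCCP) of finding $x\in\mathbb R^n$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad x^TF(x)=0. \tag{1}$$

Here $F:\mathbb R^n\to\mathbb R^n$, $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, and $\mathcal K^l=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{l-1}:\|\bar x\|\le x_0\}$. When $F(x)=Ax-b$, this is the second-order cone linear complementarity problem (SOCLCP).

Established methods for (1) include smoothing methods [8] and matrix splitting [12]. The power penalty method was developed by Wang and Yang [20] for linear complementarity problems and carried to a single second-order cone by Hao, Wan and Chi [10]. Hao, Nguyen and Chen [9] then studied the approximate lower order penalty equations (LOPEs)

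$$F(x)-\alpha\Phi^-(\mu,x)^\sigma=0, \tag{2}$$

where $\sigma\in(0,1]$ and $\Phi^-(\mu,x)$ smooths the projection $[x]_-$ of $-x$ onto $\mathcal K$. Let $x^*$ solve (1) and $x_{\mu,\alpha}$ solve (2). Their main result [9, Theorem 4.1] states that, for $F(x)=Ax-b$ with $A$ positive definite,

$$\|x^*-x_{\mu,\alpha}\|\le C\alpha^{-1/\sigma} \tag{3}$$

whenever $\alpha\ge1$ and $\mu$ is sufficiently small. Nonlinear problems were treated in [11], and by Nguyen, Alcantara, Hao and Chen [14] under a uniform Cartesian-type property.

These results concern a single solution of the penalty equations, for which the order in (3) cannot in general be raised. Indeed, for $\mu=0$ equation (2) gives $\operatorname{dist}(x,\mathcal K)=\alpha^{-1/\sigma}\|F(x)^{1/\sigma}\|$. It is therefore natural to combine several solutions.

Extrapolation in a penalty parameter goes back to Fiacco and McCormick [7], whose analysis uses strict complementarity. Howison, Reisinger and Witte [13] applied it to American options on the basis of formal expansions. Without strict complementarity, fractional powers can appear, as is known for central paths [2,17], and the difficulty is to identify them. For (2), both the curvature of the cone and the power $\sigma$ produce such terms.

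In this paper, we identify these powers and obtain the best order attainable from $m$ solutions. We treat the unsmoothed equations, for which we put $\kappa=1/\sigma$, and the $p$-power smoothing functions of [9] with $\mu$ proportional to $\alpha^{-1/\sigma}$, for which we put $\kappa=1/(p\sigma)$. A finite recursion in $\kappa$ defines numbers $1=\gamma_1<\gamma_2<\cdots$, and we prove the following.

- If $F$ is $C^\infty$ and has the uniform Cartesian $P$-property, then for every $m$,
$$x_{\mu,\alpha}=x^*+\sum_{j=1}^{m-1}z_j\alpha^{-\gamma_j/\sigma}+O(\alpha^{-\gamma_m/\sigma})$$
(Theorem 4.1). The unsmoothed expansion also holds for every smoothing function of [9] when $\mu$ is below an explicit threshold. Thus (3) is the case $m=1$.
- Under the same assumption, a fixed linear combination of $m$ solutions with penalty parameters at most $\alpha$ has error $O(\alpha^{-\gamma_m/\sigma})$ (Theorem 5.1).
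- In both settings this order is optimal already for positive definite SOCLCPs. Neither data-dependent weights nor adaptive nonlinear Borel rules using only the $m$ solutions improve it (Theorem 5.3).
- The sequence $\gamma_m$ is unbounded exactly when $\kappa$ is rational and $\kappa\ge1$ (Proposition 3.1).

For example, with $\sigma=1/2$ and the piecewise quadratic smoothing that performed best among the four functions tested in [9], the choice $\mu=\alpha^{-2}$ gives error $O(\alpha^{-2m})$ from $m$ solutions.

One of the two rules defining $\gamma_m$ is Arf's closure condition from the theory of algebraic curves, where its connection with the Euclidean algorithm is classical [1,16]. Our change of variables adapts Robinson's normal map [15]. The lower bound for nonlinear rules uses the indistinguishability argument of information-based complexity [18].

Section 2 collects preliminary facts. Section 3 constructs the exponents and studies expansions of the projection function. Section 4 proves the expansion of $x_{\mu,\alpha}$. Section 5 gives the algorithm, its optimality and examples, and Sect. 6 concludes.

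Throughout, $\|\cdot\|$ is the Euclidean norm, and positive definite matrices need not be symmetric. We write $f\sim h$ if $f/h\to1$, and $f\asymp h$ if $f/h$ stays between two positive constants.

## 2 Preliminary results

A vector $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{l-1}$, $l\ge2$, has the spectral decomposition [5,8]

$$x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)},\qquad \lambda_j(x)=x_0+(-1)^j\|\bar x\|,\qquad u_x^{(j)}=\tfrac12\Big(1,(-1)^j\frac{\bar x}{\|\bar x\|}\Big).$$

If $\bar x=0$, any unit vector replaces $\bar x/\|\bar x\|$. A scalar function $f$ induces the *spectral function*

$$f(x)=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}. \tag{4}$$

For $l=1$ this means ordinary evaluation, and on $\mathbb R^n$ we apply (4) to each block. The construction respects sums and compositions. Moreover, $\|f(x)\|\le\sqrt r\max|f(\lambda)|$, the maximum being over all spectral values of $x$.

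The constant function $1$ gives the identity element $e$. The functions $[t]_\pm=\max\{0,\pm t\}$ give the projections $[x]_\pm$ of $\pm x$ onto $\mathcal K$. The following properties are standard, and we include their short proofs.

**Proposition 2.1** *Let $x,y\in\mathbb R^n$.*

(a) *If $f$ is nonincreasing, then $\langle x_i-y_i,f(x_i)-f(y_i)\rangle\le0$ for every block $i$.*

(b) *If $|f(s)-f(t)|\le L|s-t|^q$, with $0<q\le1$, on an interval containing the spectral values of $x$ and $y$, then $\|f(x)-f(y)\|\le\sqrt rL\|x-y\|^q$.*

(c) *If $f$ is real analytic near each spectral value of $x$, then its spectral function is real analytic near $x$.*

**Proof** It suffices to consider one block of dimension at least two. The numbers $\pi_{jl}=\langle u_x^{(j)},u_y^{(l)}\rangle$ are nonnegative, and their row and column sums equal $1/2$. Expanding both sides therefore gives

$$\langle f(x)-f(y),h(x)-h(y)\rangle=\sum_{j,l}\pi_{jl}\big(f(\lambda_j(x))-f(\lambda_l(y))\big)\big(h(\lambda_j(x))-h(\lambda_l(y))\big).$$

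Taking $h(t)=t$ proves (a). Taking $h=f$ and using Jensen's inequality proves (b).

Part (c) is clear when $\bar x\ne0$. Near a point with $\bar x=0$, the functions $f(x_0+t)+f(x_0-t)$ and $(f(x_0+t)-f(x_0-t))/t$ are analytic and even in $t$. They are thus analytic in $(x_0,t^2)$, and we substitute $t^2=\|\bar x\|^2$. □

Section 5 also uses two facts from real geometry. A function is *definable* if its graph is described by a first-order formula involving real constants, $+$, $\cdot$, $<$ and $\exp$. Real powers and derivatives of definable functions are definable.

**Proposition 2.2** *Let $f:(0,1)\to\mathbb R$.*

(a) *(Puiseux's theorem; see [3].) If $f$ is bounded and semialgebraic, then $f(\varepsilon)=h(\varepsilon^{1/N})$ for small $\varepsilon$, where $N$ is a positive integer and $h$ is analytic at $0$.*

(b) *([21] and [19, Chaps. 3 and 7].) If $f$ is definable, then for each $l$ it is monotone and of class $C^l$ on some interval $(0,\delta)$.*

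## 3 Expansion of the projection function with power

The smoothing functions in [9] come from the construction of Chen and Mangasarian [4]. For a probability density $d$ with $D=\int|s|d(s)\,ds<\infty$, let

$$\phi^-(\mu,t)=\int_{-\infty}^{\infty}[t-\mu s]_-\,d(s)\,ds,\qquad\mu\ge0. \tag{5}$$

Then $|\phi^-(\mu,t)-[t]_-|\le D\mu$. Of particular interest are the $p$-power functions, defined for $p>1$, $\beta\in\{0,1\}$ and $\mu>0$ by

$$\phi^-(\mu,\beta\mu-t)=\begin{cases}0,&t\le0,\\[2pt] \dfrac{\mu}{p-1}\Big(\dfrac{(p-1)t}{p\mu}\Big)^p,&0<t<\dfrac{p\mu}{p-1},\\[6pt] t-\mu,&t\ge\dfrac{p\mu}{p-1}.\end{cases} \tag{6}$$

For $\beta=1$ and $\beta=0$ these are the functions $\psi_2^p$ and $\psi_4^p$ of [9]. For $p=2$ they give $\phi_2^-$ and $\phi_4^-$ of that paper, up to a factor $2$ in $\mu$.

In (5) and (6), $\phi^-$ is positively homogeneous in $(\mu,t)$, and it is continuous, nonnegative and nonincreasing in $t$. The term $\Phi^-(\mu,x)^\sigma$ in (2) is the spectral function of $\phi^-(\mu,\cdot)^\sigma$.

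Put $\varepsilon=\alpha^{-1/\sigma}$ and $\mu=\theta\varepsilon$. We fix one of two settings, each with a number $\kappa$ and an auxiliary function $g$ on $[0,\infty)$.

**(U) Unsmoothed setting.** Here $\theta=\beta=0$, $\phi^-(0,t)=[t]_-$, $\kappa=1/\sigma$, $g_0=1$ and $g(y)=y^\kappa$.

**(B) Balanced setting.** Here $\theta>0$ is fixed, $\phi^-$ is given by (6), and $\kappa=1/(p\sigma)$. With $\hat y=(\theta/(p-1))^\sigma$ and $g_0=p\theta\hat y^{-\kappa}/(p-1)$, let

$$g(y)=g_0\min\{y,\hat y\}^\kappa+\max\{y,\hat y\}^{1/\sigma}-\hat y^{1/\sigma}. \tag{7}$$

In both settings, $g$ is an increasing homeomorphism of $[0,\infty)$ that equals $g_0y^\kappa$ near $0$. It is locally Lipschitz on $(0,\infty)$, and Hölder with exponent $\bar\kappa=\min\{\kappa,1\}$ on bounded intervals.

**Lemma 3.1** *For $\varepsilon>0$, the function $\chi_\varepsilon(t)=[t]_++\beta\theta\varepsilon-\varepsilon g([t]_-)$ induces a bijection of $\mathbb R^n$, and*

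$$\alpha\Phi^-(\mu,\chi_\varepsilon(w))^\sigma=[w]_-\qquad\text{for all }w\in\mathbb R^n.$$

**Proof** Since spectral functions respect composition, it suffices to treat scalars. The function $\chi_\varepsilon$ is an increasing bijection of $\mathbb R$. For $w\ge0$, both sides of the identity vanish. For $w=-y<0$, substitution gives $\phi^-(\mu,\beta\mu-\varepsilon g(y))=\varepsilon y^{1/\sigma}$. In setting (B), the ranges $y<\hat y$ and $y\ge\hat y$ correspond to the last two lines of (6). Finally, $\alpha\varepsilon^\sigma=1$. □

We now define the exponents. Let $\gamma_0=0$. Given $\gamma_0,\dots,\gamma_m$, let $\gamma_{m+1}$ be the smallest number exceeding $\gamma_m$ among

$$1+\kappa\gamma_i\quad(0\le i\le m),\qquad\qquad\gamma_j+\gamma_l-\gamma_i\quad(0\le i\le j\le l\le m). \tag{8}$$

Such a number exists because

$$1+\bar\kappa\gamma_m>\gamma_m. \tag{9}$$

For $\kappa\ge1$ this is clear. For $\kappa<1$ it says that $\gamma_m<1/(1-\kappa)$, which follows inductively from $\gamma_{m+1}\le1+\kappa\gamma_m$. Note that $\gamma_1=1$. Set

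$$\Gamma=\sup_m\gamma_m,\qquad S=\{\gamma_0,\gamma_1,\dots\}\cup[\Gamma,\infty),$$

where the interval is empty if $\Gamma=\infty$.

**Lemma 3.2** *Every number $1+\kappa\gamma_i$ belongs to $S$. If $s,s',t\in S$ and $t\le\min\{s,s'\}$, then $s+s'-t\in S$.*

**Proof** The number in question is at least as large as each element from which it is formed. If it is at least $\Gamma$, it belongs to $S$. Otherwise it lies in some interval $[\gamma_m,\gamma_{m+1})$ and occurs in the list (8). The minimality of $\gamma_{m+1}$ then forces it to equal $\gamma_m$. □

**Proposition 3.1** *The exponents have the following properties.*

(a) *If $\kappa$ is an integer, then $\gamma_m=m$.*

(b) *If $\kappa=P/Q>1$ in lowest terms, then $\gamma_m\asymp m^{\log\kappa/\log P}$.*

(c) *If $\kappa>1$ is irrational, then $\Gamma=\kappa+2$. The gaps $\gamma_{m+1}-\gamma_m$ are the successive subtrahends in the subtractive Euclidean algorithm for $(1,1+\kappa)$.*

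(d) *If $\kappa<1$, then $\Gamma\le1/(1-\kappa)$. If $\kappa\le1/2$, then $\gamma_m=(1-\kappa^m)/(1-\kappa)$.*

*In particular, $\Gamma=\infty$ if and only if $\kappa$ is rational and $\kappa\ge1$.*

**Proof** (a) All numbers in (8) are integers, and $\gamma_m+1$ is among them.

For (b) and (c), start from positive elements $\xi_0<\eta_0$ of $S$ and put $s_0=0$. As long as $\xi_i<\eta_i$, let $s_{i+1}=s_i+\xi_i$, and let $\xi_{i+1}\le\eta_{i+1}$ be the numbers $\xi_i$ and $\eta_i-\xi_i$ in increasing order. Since $s_i+2\xi_i=2(s_i+\xi_i)-s_i$, Lemma 3.2 gives inductively

$$s_i,\ s_i+\xi_i,\ s_i+\eta_i\in S,\qquad s_i+\xi_i+\eta_i=\xi_0+\eta_0. \tag{10}$$

(b) Put $L_j=1+\kappa+\cdots+\kappa^j$. We claim that $\gamma_i<L_{j+1}$ implies $\gamma_i\in Q^{-j}\mathbb Z$, and argue by induction on $i$. The second rule in (8) preserves this property. For the first rule, $1+\kappa t<L_{j+1}$ implies $t<L_j$. Hence $t=0$ if $j=0$, and $t\in Q^{-(j-1)}\mathbb Z$ otherwise. This proves the claim.

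Consequently, at most $Q^jL_{j+1}+1=O(P^j)$ exponents lie below $L_{j+1}$. Thus $\Gamma=\infty$, and every $L_j$ belongs to $S$.

For $j\ge1$, the reduced denominator of $L_j$ is $Q^j$. The procedure started from $(1,L_j)$ therefore stops with $\xi_i=\eta_i=Q^{-j}$. By (10) and Lemma 3.2, $S$ contains $L_j+1+lQ^{-j}$ for every integer $l\ge0$. So at least $Q^jL_j\ge P^j$ exponents are at most $2L_j+1$. Since $L_j\asymp\kappa^j$, the two counts prove (b).

(c) Start from $(1,1+\kappa)$. The ratio is irrational, so the Euclidean algorithm does not stop and $\xi_i,\eta_i\to0$. Hence $s_i\uparrow\kappa+2$. We show that

$$E=\{s_0,s_1,\dots\}\cup[\kappa+2,\infty)$$

is closed under both rules in (8).

We have $s_l+\xi_l=s_{l+1}$ and $s_l+\eta_l=s_{l+q+1}$, where $q=\lfloor\eta_l/\xi_l\rfloor$. In particular $1,1+\kappa\in E$. Since $s_1=1$, $s_2=2$ and $1+2\kappa>\kappa+2$, the first rule preserves $E$.

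Next, $s_l+\xi_i\in E$ whenever $i\le l$. This has just been shown if $\xi_i\in\{\xi_l,\eta_l\}$. Otherwise $\xi_i$ was the larger member at some stage $l'<l$. Then $\xi_i=\xi_{l'+1}+\eta_{l'+1}\ge\xi_l+\eta_l$, and (10) gives $s_l+\xi_i\ge\kappa+2$. Adding $\xi_i,\dots,\xi_{j-1}$ one at a time shows that $s_l+s_j-s_i\in E$ for $i\le j\le l$.

Thus all $\gamma_m$ belong to $E$, so $\gamma_m\ge s_m$ and $\Gamma\ge\kappa+2$. By (10), each $s_m$ is then one of the exponents. Hence $\gamma_m=s_m$.

(d) The first assertion follows from (9). Let $\kappa\le1/2$ and assume the formula up to index $m$. For $i<j\le l\le m$,

$$\gamma_l+\gamma_j-\gamma_i\ge\gamma_l+\kappa^{l-1}\ge\gamma_l+\frac{\kappa^l}{1-\kappa}=\frac1{1-\kappa}.$$

Hence $\gamma_{m+1}=1+\kappa\gamma_m$, as required. □

Let $\mathcal A$ be the class of scalar or vector functions $w$, defined for small $\varepsilon>0$, which for every $m$ have an *expansion of order $m$*:

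$$w(\varepsilon)=\sum_{j<m}w_j\varepsilon^{\gamma_j}+O(\varepsilon^{\gamma_m}).$$

The coefficients are unique and independent of $m$. Considering the first nonzero coefficient shows that

$$w\in\mathcal A,\quad w=o(\varepsilon^{\gamma_j})\text{ along some sequence }\varepsilon\to0\quad\Longrightarrow\quad w=O(\varepsilon^{\gamma_{j+1}}). \tag{11}$$

**Lemma 3.3** *Let $w\in\mathcal A$ and $w=O(\varepsilon^{\gamma_i})$, so that $v=\varepsilon^{-\gamma_i}w$ tends to $w_i$. If $G$ is $C^\infty$ near $w_i$, $s\in S$ and $s\ge\gamma_i$, then $\varepsilon^sG(v)\in\mathcal A$. In particular, $C^\infty$ mappings preserve $\mathcal A$.*

**Proof** For $m>i$,

$$v=w_i+\sum_{i<j<m}w_j\varepsilon^{\gamma_j-\gamma_i}+O(\varepsilon^{\gamma_m-\gamma_i}).$$

Apply Taylor's formula of sufficiently high degree. Up to $O(\varepsilon^{s+\gamma_m-\gamma_i})=O(\varepsilon^{\gamma_m})$, it writes $\varepsilon^sG(v)$ as a finite linear combination of powers $\varepsilon^t$, where $t$ is $s$ plus a sum of differences $\gamma_j-\gamma_i$ with $j>i$. Repeated use of Lemma 3.2 gives $t\in S$. Thus either $t\ge\gamma_m$ or $t\in\{\gamma_0,\dots,\gamma_{m-1}\}$. □

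The next result covers the points at which the projection is not differentiable. It is the reason that strict complementarity will not be needed.

**Proposition 3.2** *If $w\in\mathcal A$ takes values in $\mathbb R^n$, then $[w]_-$, $\varepsilon[w]_-^\kappa$ and $\chi_\varepsilon(w)$ belong to $\mathcal A$.*

**Proof** Let $T(w)=\varepsilon^\nu[w]_-^q$, where $(\nu,q)$ is $(0,1)$ or $(1,\kappa)$. By Lemma 3.2 and (9), the number $\nu+q\gamma_i$ belongs to $S$ and is at least $\gamma_i$.

Fix $m$. We prove by downward induction on $i=m,\dots,0$ that $T(w)$ has an expansion of order $m$ whenever $w\in\mathcal A$ and $w=O(\varepsilon^{\gamma_i})$. For $i=m$ we have $T(w)=O(\varepsilon^{\gamma_m})$.

Let $i<m$ and $v=\varepsilon^{-\gamma_i}w$. Choose $\delta>0$ smaller than the modulus of every nonzero spectral value of the limit $w_i$, and put

$$f_1(t)=t\,\mathbf 1_{\{|t|<\delta\}},\qquad f_2(t)=[t]_-^q\,\mathbf 1_{\{|t|\ge\delta\}}.$$

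Both functions are analytic near each spectral value of $w_i$. The identity $[t]_-^q=f_2(t)+[f_1(t)]_-^q$ gives

$$T(w)=\varepsilon^{\nu+q\gamma_i}f_2(v)+T(\tilde w),\qquad\tilde w=\varepsilon^{\gamma_i}f_1(v).$$

By Proposition 2.1(c) and Lemma 3.3, the first summand and $\tilde w$ belong to $\mathcal A$. Since $f_1(w_i)=0$, (11) gives $\tilde w=O(\varepsilon^{\gamma_{i+1}})$. The induction hypothesis applies to $\tilde w$, which proves the first two assertions.

As $[w]_+=w+[w]_-$, it remains to show that $\varepsilon g(y)\in\mathcal A$ for $y=[w]_-$. In setting (U) this has been proved. In setting (B), the spectral functions

$$y'=\min\{y,\hat y\}=\hat ye-[y-\hat ye]_-,\qquad y''=\max\{y,\hat y\}=y+[y-\hat ye]_-$$

belong to $\mathcal A$. Hence so does $\varepsilon(y')^\kappa=\varepsilon[-y']_-^\kappa$. The spectral values of $y''$ are at least $\hat y>0$, so Lemma 3.3 with $i=0$ and $s=1$ gives $\varepsilon(y'')^{1/\sigma}\in\mathcal A$. Now use (7). □

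## 4 Lower order penalty equations and convergence analysis

We make the following assumption on $F$, whose blocks are denoted by $F_i$.

**Assumption 4.1** The mapping $F$ is $C^\infty$ and has the uniform Cartesian $P$-property: for some $\rho>0$,

$$\max_{1\le i\le r}\langle x_i-x_i',F_i(x)-F_i(x')\rangle\ge\rho\|x-x'\|^2\qquad\text{for all }x,x'\in\mathbb R^n.$$

If $F(x)=Ax-b$ and $y^TAy\ge a_0\|y\|^2$ with $a_0>0$, as in [9], the assumption holds with $\rho=a_0/r$. Under Assumption 4.1, problem (1) has a unique solution $x^*$ [6, Proposition 3.5.10].

**Proposition 4.1** *Let Assumption 4.1 hold and $\alpha>0$. For any smoothing function (5) or (6), the mapping $H(x)=F(x)-\alpha\Phi^-(\mu,x)^\sigma$ satisfies*

$$\rho\|x-x'\|\le\|H(x)-H(x')\| \tag{12}$$

*and has a unique zero $x_{\mu,\alpha}$. For the functions (5),*

$$\|x_{\mu,\alpha}-x_{0,\alpha}\|\le\rho^{-1}\sqrt r\,\alpha(D\mu)^\sigma. \tag{13}$$

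**Proof** By Proposition 2.1(a), $H$ satisfies the inequality in Assumption 4.1. The Cauchy–Schwarz inequality gives (12). Thus the continuous mapping $H$ is injective and has closed range. Its range is open by invariance of domain, so $H$ is bijective.

Since $|s^\sigma-t^\sigma|\le|s-t|^\sigma$ for $s,t\ge0$, we have $\|H(x_{0,\alpha})\|\le\sqrt r\,\alpha(D\mu)^\sigma$. Hence (12) implies (13). □

In setting (U) or (B), write $x(\varepsilon)=x_{\theta\varepsilon,\varepsilon^{-\sigma}}$. By Lemma 3.1, $x(\varepsilon)=\chi_\varepsilon(w(\varepsilon))$, where $w(\varepsilon)$ is the unique zero of

$$R(w,\varepsilon):=F(\chi_\varepsilon(w))-[w]_-=H(\chi_\varepsilon(w)).$$

For $\kappa<1$ this mapping is not locally Lipschitz in $w$. The following weaker estimates will suffice.

**Proposition 4.2** *Let Assumption 4.1 hold.*

(a) *The path $x(\varepsilon)$ is bounded on $(0,1]$. As $\varepsilon\to0$, we have $x(\varepsilon)\to x^*$ and $w(\varepsilon)\to w^*:=x^*-F(x^*)$.*

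(b) *For every bounded subset of $\mathbb R^n$ there is $C$ such that, for $w,w'$ in this set and $0<\varepsilon\le1$, the numbers $\Delta_w=\|w-w'\|$ and $\Delta_R=\|R(w,\varepsilon)-R(w',\varepsilon)\|$ satisfy*

$$\Delta_R\le C(\Delta_w+\varepsilon\Delta_w^{\bar\kappa}),\qquad\Delta_w\le C(\Delta_R+\varepsilon\Delta_R^{\bar\kappa}).$$

**Proof** If $x=\chi_\varepsilon(w)$ and $y=[w]_-$, then

$$y=F(x)-R(w,\varepsilon),\qquad w=x-y-\beta\theta\varepsilon e+\varepsilon g(y). \tag{14}$$

(a) Complementarity gives $[w^*]_+=x^*$ and $[w^*]_-=F(x^*)$. Hence $\chi_\varepsilon(w^*)=x^*+O(\varepsilon)$ and $R(w^*,\varepsilon)=O(\varepsilon)$, uniformly on $(0,1]$. By (12), $x(\varepsilon)=x^*+O(\varepsilon)$. Then (14) gives $w(\varepsilon)\to w^*$.

(b) The mapping $F$ is Lipschitz on bounded sets, so the first inequality follows from Proposition 2.1(b). Conversely, (12) gives $\|x-x'\|\le\Delta_R/\rho$, and the first identity in (14) gives $\|y-y'\|\le C\Delta_R$. The second identity and Proposition 2.1(b) complete the proof. □

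We can now prove the higher order form of (3).

**Theorem 4.1** *Let Assumption 4.1 hold and $\sigma\in(0,1]$.*

(a) *In setting (U) or (B), there are vectors $z_1,z_2,\dots$ and constants $C_m$, independent of $\alpha$, such that*

$$\Big\|x_{\mu,\alpha}-x^*-\sum_{j=1}^{m-1}z_j\alpha^{-\gamma_j/\sigma}\Big\|\le\frac{C_m}{\alpha^{\gamma_m/\sigma}}\qquad\text{for all }m\ge1,\ \alpha\ge1. \tag{15}$$

(b) *For any smoothing function (5), inequality (15) holds with the exponents and vectors of setting (U), and with constants independent of $\alpha$ and $\mu$, whenever*

$$0\le\mu\le\alpha^{-(\sigma+\gamma_m)/\sigma^2}. \tag{16}$$

**Proof** (a) Let $\pi(\varepsilon)$ be bounded. By Proposition 4.2 and (9), for every $j$,

$$w(\varepsilon)-\pi(\varepsilon)=O(\varepsilon^{\gamma_j})\iff R(\pi(\varepsilon),\varepsilon)=O(\varepsilon^{\gamma_j}). \tag{17}$$

The same equivalence holds with $o$ in place of $O$, and both versions hold along any sequence $\varepsilon\to0$. Moreover, Proposition 3.2 and Lemma 3.3 give

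$$\pi\in\mathcal A\quad\Longrightarrow\quad R(\pi(\varepsilon),\varepsilon)\in\mathcal A. \tag{18}$$

We construct sums $\pi_j=\sum_{i\le j}w_i\varepsilon^{\gamma_i}$ such that $w-\pi_j=o(\varepsilon^{\gamma_j})$. Proposition 4.2(a) allows us to take $\pi_0=w^*$.

Suppose that $\pi_j$ has been constructed. Its residual is $o(\varepsilon^{\gamma_j})$ by (17), and hence $O(\varepsilon^{\gamma_{j+1}})$ by (18) and (11). Applying (17) again, we obtain

$$w-\pi_j=O(\varepsilon^{\gamma_{j+1}}). \tag{19}$$

Choose a sequence $\varepsilon\to0$ along which $\varepsilon^{-\gamma_{j+1}}(w-\pi_j)$ converges, and call the limit $w_{j+1}$. Put $\pi_{j+1}=\pi_j+w_{j+1}\varepsilon^{\gamma_{j+1}}$.

By (17), the residual of $\pi_{j+1}$ is $o(\varepsilon^{\gamma_{j+1}})$ along the chosen sequence. By (18) and (11), it is therefore $o(\varepsilon^{\gamma_{j+1}})$ as $\varepsilon\to0$ without restriction. Now (17) gives $w-\pi_{j+1}=o(\varepsilon^{\gamma_{j+1}})$, which completes the induction.

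By (19), $w\in\mathcal A$. Proposition 3.2 shows that $x(\varepsilon)=\chi_\varepsilon(w(\varepsilon))$ belongs to $\mathcal A$, and its constant term is $x^*$. This proves (15) for large $\alpha$. Since $x(\varepsilon)$ is bounded on $(0,1]$, enlarging $C_m$ covers all $\alpha\ge1$.

(b) Condition (16) says that $\alpha\mu^\sigma\le\alpha^{-\gamma_m/\sigma}$. Combine (a) with (13). □

**Remark 4.1** As in (3), the constants depend on the problem. For $m=2$ they need not be locally bounded in $b$. In setting (U), take

$$\mathcal K=\mathbb R_+^2,\qquad A=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\qquad b=(-1,\delta),\qquad\delta\ge0.$$

The second component of $z_1$ is $-1$ for $\delta>0$ and $0$ for $\delta=0$. A locally bounded $C_2$ would make $z_1$ a locally uniform limit of the functions $(x(\varepsilon)-x^*)/\varepsilon$, which are continuous in $\delta$.

## 5 Algorithm and optimality

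### 5.1 Algorithmic construction

The exponents in (15) do not depend on $F$ or $\mathcal K$. Richardson extrapolation can therefore remove the corresponding terms with weights fixed in advance.

**Algorithm 5.1**

**Step 0** Choose $\sigma$, setting (U) or (B), an integer $m\ge1$ and $\alpha\ge2^{m-1}$. Compute $\gamma_1,\dots,\gamma_{m-1}$ from (8).

**Step 1** For $i=m-1,\dots,0$, solve (2) with $\alpha_i=2^{-i}\alpha$ and $\mu_i=\theta\alpha_i^{-1/\sigma}$.

**Step 2** Return $\tilde x=\sum_{i=0}^{m-1}\omega_ix_{\mu_i,\alpha_i}$, where

$$\sum_{i=0}^{m-1}\omega_it^i=\prod_{j=1}^{m-1}\frac{2^{\gamma_j/\sigma}-t}{2^{\gamma_j/\sigma}-1}.$$

**Theorem 5.1** *Under Assumption 4.1, for each $m$ there is $C$, independent of $\alpha$, such that*

$$\|x^*-\tilde x\|\le C\alpha^{-\gamma_m/\sigma}.$$

*With the exponents of setting (U), the bound also holds if Step 1 uses any smoothing function (5) and pairs $(\mu_i,\alpha_i)$ satisfying (16).*

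**Proof** The weights satisfy $\sum_i\omega_i=1$ and $\sum_i\omega_i\alpha_i^{-\gamma_j/\sigma}=0$ for $1\le j<m$. Apply (15) to each solution and sum. □

For integer $\kappa$ and algebraic data, the number of solutions may also grow with $\alpha$.

**Theorem 5.2** *Let $F$ be polynomial and satisfy Assumption 4.1. In setting (U) or (B), suppose that $\sigma$ is rational and $\kappa$ is an integer. Then there are $c,C>0$ such that, for all integers $1\le m\le c\alpha^{1/(2\sigma)}$,*

$$\Big\|x^*-\sum_{i=1}^m\frac{2(-1)^{i-1}(m!)^2}{(m-i)!\,(m+i)!}\;x(i^2\alpha^{-1/\sigma})\Big\|\le C4^{-m}.$$

**Proof** The path $x(\varepsilon)$ is semialgebraic. By Proposition 2.2(a), it has a convergent Puiseux series. Since $\gamma_j=j$, comparison with (15) shows that only integer powers occur. Thus, for some $\tau\in(0,1]$, the path on $(0,\tau]$ extends holomorphically to a neighborhood of the disc $|z|\le2\tau$. Let $M$ bound its norm on this disc.

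The displayed sum is the value at $0$ of the polynomial interpolating the path at the points $i^2\varepsilon$, $1\le i\le m$. If $m^2\varepsilon\le\tau$, Hermite's remainder formula bounds the error by

$$\Big\|\frac1{2\pi\mathrm i}\oint_{|z|=2\tau}\frac{x(z)}z\prod_{l=1}^m\frac{-l^2\varepsilon}{z-l^2\varepsilon}\,dz\Big\|\le M(m!)^2\Big(\frac\varepsilon\tau\Big)^m\le M\Big(\frac{m!}{m^m}\Big)^2\le M4^{1-m}.$$

Take $c=\sqrt\tau$. □

These weights have modulus at most $2$. For $\sigma=1/2$ the penalty parameters are $\alpha,\alpha/2,\dots,\alpha/m$, and the choice $m=\lfloor c\alpha\rfloor$ makes the error exponentially small in $\alpha$. The constant $c$ depends on the problem.

### 5.2 Optimality of the orders

Fix setting (U) or (B). In this subsection, a *problem* $(A,b)$ is an SOCLCP with $A$ positive definite, over a product of copies of $\mathcal K^1$ and $\mathcal K^3$.

Let $V$ consist of all functions $\ell^Tx(\varepsilon)$, where $x(\varepsilon)$ is the path of some problem and $\ell$ is a constant vector. Forming block diagonal problems shows that $V$ is a vector space, and that finitely many of its members can be realized by one problem. By Theorem 4.1, $V\subset\mathcal A$.

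By homogeneity, the penalty term equals $\Phi^-(\theta,x/\varepsilon)^\sigma$. Hence, for $\tau>0$,

$$\text{the path of }(\tau A,b)\text{ is }\tau^{-1}x(\tau\varepsilon). \tag{20}$$

We first show that every exponent occurs.

**Lemma 5.1** *For $1\le j<M$, the space $V$ contains a function of the form $\varepsilon^{\gamma_j}+O(\varepsilon^{\gamma_M})$.*

**Proof** By (20), the operation $f(\varepsilon)\mapsto f(2\varepsilon)-2^{\gamma_l}f(\varepsilon)$ preserves $V$. It removes the term of exponent $\gamma_l$ and multiplies every other coefficient by a nonzero number. It therefore suffices to find, for each $j$, a function $f\in V$ with $f\sim\varepsilon^{\gamma_j}$.

For $j=1$, take the scalar problem $A=1$, $b=-s$, where $s>0$ and $g(s)>\beta\theta$. Then $w(\varepsilon)\to-s$, so $x(\varepsilon)\sim(\beta\theta-g(s))\varepsilon$.

Assume the lemma for $j=1,\dots,m$, and put $M=m+2$. Choose a problem $(A,b)$ and vectors $\ell_j$ with $\ell_j^Tx(\varepsilon)=\varepsilon^{\gamma_j}+O(\varepsilon^{\gamma_M})$ for $1\le j\le m$. Given any sum $v(\varepsilon)=\sum_{j=0}^mv_j\varepsilon^{\gamma_j}$ with values in $\mathbb R$ or $\mathbb R^3$, append one cone and consider the data

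$$\begin{bmatrix}\tau A&0\\-B_\tau&I\end{bmatrix},\qquad\begin{bmatrix}b\\v_0\end{bmatrix},\qquad B_\tau=\sum_{j=1}^m\tau^{1-\gamma_j}v_j\ell_j^T.$$

Since $B_\tau$ is bounded for $\tau\ge1$, the matrix is positive definite for large $\tau$. Fix such a $\tau$.

Let $J_\varepsilon(v)$ denote the solution $u$ of $u-\alpha\Phi^-(\mu,u)^\sigma=v$. By (12), $J_\varepsilon$ is nonexpansive. By (20), the last block of the new path is

$$J_\varepsilon\big(v(\varepsilon)+O(\varepsilon^{\gamma_M})\big)=J_\varepsilon(v(\varepsilon))+O(\varepsilon^{\gamma_M}).$$

As $\gamma_1=1$, we may add $\beta\theta\varepsilon e$ to the input and subtract $\beta\theta\,\ell_1^Tx(\varepsilon)\,e$ from the output. Thus, up to $O(\varepsilon^{\gamma_M})$, the space $V$ contains each component of $h_\varepsilon(v(\varepsilon))$, where

$$h_\varepsilon(v)=J_\varepsilon(v+\beta\theta\varepsilon e)-\beta\theta\varepsilon e.$$

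By Lemma 3.1, $h_\varepsilon$ is the spectral function given, for $t\ge0$, by

$$h_\varepsilon(t)=t,\qquad h_\varepsilon(-t)=-\varepsilon g(y_t),\qquad\text{where }y_t+\varepsilon g(y_t)=t.$$

The map $t\mapsto y_t$ is nonexpansive. If $t\sim\varepsilon^{\gamma_i}$, then (9) gives $\varepsilon g(y_t)\le\varepsilon g(t)=O(\varepsilon^{1+\kappa\gamma_i})=o(t)$, and hence $y_t\sim\varepsilon^{\gamma_i}$. We now distinguish the two rules in (8).

*Case 1: $\gamma_{m+1}=1+\kappa\gamma_i$ with $1\le i\le m$.* The scalar input $v=-\varepsilon^{\gamma_i}$ gives $h_\varepsilon(v)\sim-g_0\varepsilon^{\gamma_{m+1}}$.

*Case 2: $\gamma_{m+1}=\gamma_j+\gamma_l-\gamma_i$ with $i<j\le l\le m$.* On $\mathcal K^3$, use the inputs

$$(\varepsilon^{\gamma_j},\varepsilon^{\gamma_i},\varepsilon^{\gamma_l})\qquad\text{and}\qquad(0,\varepsilon^{\gamma_i},\varepsilon^{\gamma_l}).$$

Put $t=(\varepsilon^{2\gamma_i}+\varepsilon^{2\gamma_l})^{1/2}$ and $t'=t-\varepsilon^{\gamma_j}$, so that $t\sim t'\sim\varepsilon^{\gamma_i}$. By (4), the third components of the two outputs differ, for small $\varepsilon$, by

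$$\frac{\varepsilon^{\gamma_l}}{2t}\Big(\varepsilon^{\gamma_j}+\varepsilon g(y_{t'})-\varepsilon g(y_t)\Big).$$

On $[\varepsilon^{\gamma_i}/2,2\varepsilon^{\gamma_i}]$, the function $\varepsilon g$ has Lipschitz constant $O(\varepsilon^{1+\kappa\gamma_i-\gamma_i})=o(1)$. Also $|y_t-y_{t'}|\le\varepsilon^{\gamma_j}$. The difference is therefore asymptotic to $\frac12\varepsilon^{\gamma_{m+1}}$.

In both cases the remainder $O(\varepsilon^{\gamma_M})$ is negligible, and the induction is complete. □

**Lemma 5.2** *For each $m\ge1$ there are a problem, functions $f_j(\varepsilon)=\ell_j^Tx(\varepsilon)$ for $0\le j\le m$, and $c>0$ with the following properties. The $f_j$ are continuous on $(0,1]$, $f_0=1$ there, and $f_j(0^+)=0$ for $j\ge1$. If $a\in\mathbb R^{m+1}$ and $f_a:=\sum_{j=0}^ma_jf_j$ has $m$ distinct zeros in $[\varepsilon,1]$, then*

$$|a_0|\ge c\,\varepsilon^{\gamma_m}\|a\|. \tag{21}$$

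**Proof** By (20), it suffices to prove the statement with the right endpoint $1$ replaced by some $\varepsilon_0\in(0,1]$. The scalar problem $A=b=1$ supplies $f_0=1$ for small $\varepsilon$. By Lemma 5.1, we can take $f_j=\varepsilon^{\gamma_j}+r_j$ with $r_j=o(\varepsilon^{\gamma_m})$ for $1\le j\le m$.

The $r_j$ are definable, since the path is the unique solution of a definable equation. Let $\partial=\varepsilon\,d/d\varepsilon$. By Proposition 2.2(b), $\varepsilon^{-\gamma_m}\partial r_j$ has a limit in $[-\infty,\infty]$, and l'Hôpital's rule shows that this limit is zero. Repeating the argument gives $\partial^lr_j=o(\varepsilon^{\gamma_m})$ for all $l\le m$.

Put $q_j(t)=\prod_{1\le l\le m,\ l\ne j}(t-\gamma_l)$. Choose $\varepsilon_0$ so that, on $(0,\varepsilon_0]$, all $f_j$ are $C^m$ and

$$\sum_{l=1}^m|q_j(\partial)r_l(\varepsilon)|\le\tfrac12|q_j(\gamma_j)|\,\varepsilon^{\gamma_m}\qquad(1\le j\le m).$$

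Suppose that $f_a$ has $m$ distinct zeros in $[\varepsilon,\varepsilon_0]$, and choose $j\ge1$ maximizing $|a_j|$. Since $(\partial-\gamma)f=\varepsilon^{\gamma+1}(\varepsilon^{-\gamma}f)'$, applying Rolle's theorem $m-1$ times gives a zero $t\in[\varepsilon,\varepsilon_0]$ of $q_j(\partial)f_a$. At this point,

$$q_j(0)a_0+q_j(\gamma_j)a_jt^{\gamma_j}+\sum_{l=1}^ma_l\,q_j(\partial)r_l(t)=0.$$

As $t^{\gamma_j}\ge t^{\gamma_m}\ge\varepsilon^{\gamma_m}$, we obtain $|q_j(0)a_0|\ge\frac12|q_j(\gamma_j)a_j|\varepsilon^{\gamma_m}$. Together with $\|a\|\le|a_0|+m|a_j|$, this proves (21). □

An *$m$-solve rule* acts as follows for each $\alpha>1$. It successively chooses $\alpha_1,\dots,\alpha_m\in[1,\alpha]$, receives $x(\alpha_i^{-1/\sigma})$ after each choice, and returns a vector $\tilde x_\alpha$. Its choices and output are Borel functions of the solutions already received. It knows $\mathcal K$ and the setting, but has no other access to $A$ and $b$.

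**Theorem 5.3** *Fix $m\ge1$ and setting (U) or (B).*

(a) *There are a positive definite SOCLCP and $c>0$ such that*

$$\Big\|x^*-\sum_{i=1}^m\omega_i\,x(\alpha_i^{-1/\sigma})\Big\|\ge c\,\alpha^{-\gamma_m/\sigma}$$

*for all $\alpha>1$, all $\alpha_1,\dots,\alpha_m\in[1,\alpha]$ and all real $\omega_1,\dots,\omega_m$.*

(b) *For every $m$-solve rule there is a positive definite SOCLCP on which*

$$\limsup_{\alpha\to\infty}\ \alpha^{\gamma_m/\sigma}\|x^*-\tilde x_\alpha\|>0.$$

**Proof** Take the problem of Lemma 5.2 and write $\varepsilon_i=\alpha_i^{-1/\sigma}\in[\varepsilon,1]$.

(a) By merging repeated points and adding points with zero weight, we may assume that the $\varepsilon_i$ are distinct. Choose a unit vector $a\in\mathbb R^{m+1}$ with $f_a(\varepsilon_i)=0$ for all $i$. The vector $\ell=\sum_ja_j\ell_j$ is orthogonal to every $x(\varepsilon_i)$, whereas $|\ell^Tx^*|=|a_0|\ge c\varepsilon^{\gamma_m}$. Since $\|\ell\|\le\sum_j\|\ell_j\|$, the assertion follows.

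(b) For $\|a\|\le\eta$, append a scalar variable $u$ and the component

$$u-\sum_{j=0}^ma_j\ell_j^Tx-(\theta+1)$$

to $F$. Choose $\eta>0$ so small that all these problems are positive definite and $|f_a|\le1$ on $(0,1]$. The penalty vanishes at values $u\ge\theta$ when $\varepsilon\le1$. The last components of the path and of the solution are therefore

$$u(\varepsilon)=\theta+1+f_a(\varepsilon),\qquad u^*=\theta+1+a_0.$$

The other components do not depend on $a$. Thus the rule learns only the numbers $f_a(\varepsilon_i)$.

For $\delta>0$, let $G_{\alpha,\delta}$ be the Borel set of those $a$ in the ball for which the error is at most $\delta\varepsilon^{\gamma_m}$. Slice the ball into parallel hyperplanes according to the value of $f_a(\varepsilon_1)$. On each slice $\varepsilon_2$ is fixed, so we can slice again according to $f_a(\varepsilon_2)$, and so on. If the rule repeats a point, we slice using any unused point of $[\varepsilon,1]$.

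By (21), the common kernel of the $m$ evaluations meets $\{a_0=0\}$ only at the origin. The evaluations are thus linearly independent, and the final slices are segments. On each segment the output of the rule is constant, while by (21) the number $u^*$ changes at a rate of at least $c\varepsilon^{\gamma_m}$ per unit length. Hence $G_{\alpha,\delta}$ meets the segment in a set of length at most $2\delta/c$. Repeated use of Fubini's theorem gives

$$\operatorname{vol}(G_{\alpha,\delta})\le(2\eta)^m\,2\delta/c.$$

If the error for $a$ is $o(\alpha^{-\gamma_m/\sigma})$, then $a\in G_{N,\delta}$ for all large integers $N$. By Fatou's lemma, all such $a$ lie in a set satisfying the same volume bound. Since $\delta$ is arbitrary, they form a null set. Thus (b) holds for almost every member of the family. □

### 5.3 Examples

Table 1 lists the optimal orders given by Theorems 5.1 and 5.3.

**Table 1** The optimal order $\gamma_m/\sigma$ in $1/\alpha$

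| $\sigma$ | Setting | $\kappa$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|---|---|---|---|
| $1/2$ | (U) | $2$ | $2$ | $4$ | $6$ | $8$ | $\infty$ |
| $2/3$ | (U) | $3/2$ | $3/2$ | $3$ | $15/4$ | $9/2$ | $\infty$ |
| $1/\sqrt2$ | (U) | $\sqrt2$ | $\sqrt2$ | $2\sqrt2$ | $2+\sqrt2$ | $4$ | $2+2\sqrt2$ |
| $1/2$ | (B), $p=2$ | $1$ | $2$ | $4$ | $6$ | $8$ | $\infty$ |
| $1/2$ | (B), $p=5$ | $2/5$ | $2$ | $2.8$ | $3.12$ | $3.248$ | $10/3$ |
| $1$ | (B), $p=2$ | $1/2$ | $1$ | $3/2$ | $7/4$ | $15/8$ | $2$ |

**Example 5.1** Consider [9, Example 5.1], where

$$\mathcal K=\mathcal K^2,\qquad A=\begin{bmatrix}1&1\\0&2\end{bmatrix},\qquad b=(0,4),\qquad x^*=(1,1).$$

For $\sigma=1/2$, substitution in (2) gives $x_{0,\alpha}=x^*+\frac s4(-3,1)$, where $\alpha\sqrt s=4-s$. Hence $s=16\alpha^{-2}-128\alpha^{-4}+O(\alpha^{-6})$, and

$$\|x^*-x_{0,\alpha}\|\sim4\sqrt{10}\,\alpha^{-2},\qquad\Big\|x^*-\frac{4x_{0,\alpha}-x_{0,\alpha/2}}3\Big\|\sim128\sqrt{10}\,\alpha^{-4}.$$

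At $\alpha=400$ these leading terms are about $7.9\times10^{-5}$ and $1.6\times10^{-8}$. A continuation method that doubles $\alpha$ has already computed both solutions.

## 6 Conclusions

For $C^\infty$ mappings with the uniform Cartesian $P$-property, the estimate (3) is the first case of an expansion whose exponents do not depend on the problem. In the unsmoothed and balanced settings, $m$ solutions of the LOPEs yield error $O(\alpha^{-\gamma_m/\sigma})$, and this order is optimal in the sense of Theorem 5.3. Arbitrarily high orders are attainable precisely when $\kappa$ is rational and at least one. For integer $\kappa$, each additional solution raises the order by $1/\sigma$, which favors $p=2$ when $\sigma=1/2$.

The lower bounds do not cover other couplings of $\mu$ and $\alpha$, or corrections such as Newton steps that use $F$ directly and leave the span of the computed solutions. Our examples also use nonsymmetric matrices whose dimension grows with $m$. We leave open the optimal orders for symmetric matrices and for a fixed number of cones.
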